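\documentclass[11pt,onecolumn]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemmaappendix}{Lemma}
\renewcommand{\thelemmaappendix}{A.\arabic{lemmaappendix}}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\renewcommand{\Pr}{\mathbb{P}}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{The worst-case rate of push-sum on random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the push-sum algorithm is guaranteed to reach average consensus on an independent, non-stationary sequence of random directed graphs with $n\geq 3$ nodes, when the link probabilities are $B$-irreducible and their nonzero values are at least $\eps$. For fixed $\eps<1$, the convergence exponent previously known for this model is doubly exponentially small in $n$. With $m=\lfloor n/2\rfloor$, we prove that the error decays, in mean and almost surely, with exponent at least $\eps^m/(2B((m+1)!)^B)$, and we construct sequences whose exponent is $O(\eps^m/(B(m!)^B))$. When $B\geq2$ and irreducibility holds on every interval of length $B$, as it does for $B$-periodic schedules, we determine the worst-case exponent up to an absolute constant, simultaneously in $n$, $B$ and $\eps$.
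\end{abstract}

\section{Introduction}\label{sec:intro}
Computing an average over a network with one-way links is a basic step in distributed optimization and estimation. The standard method is the \emph{push-sum algorithm} of Kempe, Dobra and Gehrke~\cite{KDG}, in which every agent spreads a value and a weight among its out-neighbors and uses their ratio as its estimate. The guarantees for methods built on push-sum, such as those in~\cite{NO,RG}, depend directly on the rate at which these ratios converge.

For deterministic $B$-connected sequences of graphs on $n$ nodes, Nedi\'c and Olshevsky~\cite{NO} proved geometric convergence with an exponent of about $n^{-nB}$. For stationary random sequences, almost sure convergence was shown in~\cite{BBTTV}, and the rate was later expressed as a gap between Lyapunov exponents~\cite{GG,GS}. Computable spectral bounds are available for a given i.i.d.\ sequence~\cite{ICH,G} and, recently, for a given hidden Markov sequence~\cite{GK}. The non-stationary case was treated by Rezaienia, Gharesifard, Linder and Touri~\cite{RGLT}, whose work is the closest to ours. In their model the links are independent, the nonzero link probabilities are at least $\eps$, and the matrices of link probabilities have an irreducible sum over each of the successive windows of length $B$. Their main result~\cite[Theorem~2]{RGLT} bounds the expected logarithm of the error at a node by $c_0-c_1t$, where
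\begin{equation}\label{eqn:old}
c_1=-\frac{p}{2nB}\ln\left(1-n^{-4nB/p}\right),\qquad p=\eps^{2(n-1)},
\end{equation}
and $c_0$ is of order $(nB/p)\ln n$. An exponent of the same form is used in~\cite{RG}. We know of no later improvement for this model, and of no result showing how its true exponent depends on $\eps$.

This paper addresses both questions. Let $m=\lfloor n/2\rfloor$ and $n\geq3$. We show that the best exponent valid under the hypotheses of~\cite{RGLT} lies between
\[
\frac{\eps^m}{2B\,((m+1)!)^B}\qquad\text{and}\qquad\frac{1000\,\eps^m}{B\,(m!)^B}.
\]
Its dependence on $\eps$ is therefore polynomial, of degree exactly $\lfloor n/2\rfloor$. For $n=10$, $B=1$ and $\eps=1/2$, the exponent~\eqref{eqn:old} is below $10^{-10^7}$, while that of Theorem~\ref{theorem:main} exceeds $4\cdot10^{-5}$. We also reduce $c_0$ to order $(nB/\eps)\ln n$, bound the expected error of the worst node, and allow arbitrary dependence among simultaneous links. For $\eps=1$, our exponent is roughly the square root of the one in~\cite{NO}. Finally, if $B\geq2$ and irreducibility holds on every interval of length $B$, our two bounds match: up to an absolute constant, the worst-case exponent is
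\[
\frac{\eps^m}{nB\,(m!)^B}\quad\text{for even $n$},\qquad\qquad
\frac{\eps^m}{nB\,(m!)^B(m+1)^{\lfloor B/2\rfloor}}\quad\text{for odd $n$}.
\]

The analysis in~\cite{RGLT} waits for strongly connected realizations. We instead follow the order statistics of the transposed, time-reversed dynamics, each of which needs only one link to make progress. Several ingredients have deterministic precedents. Weighted sums of order statistics were used by Hendrickx and Tsitsiklis~\cite{HT} for cut-balanced systems. The number $\lfloor n/2\rfloor$ arises in the study of neighbor-shared compositions of graphs by Cao, Morse and Anderson~\cite{CMA}, and random walks on graph sequences were used to bound consensus times in~\cite{CSM}. Our slow networks join two graphs similar to the extremal ones of Aksoy, Chung and Peng~\cite{ACP}, in the manner of the exponentially slow examples of Olshevsky and Tsitsiklis~\cite{OT}.

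We fix notation in Section~\ref{sec:prelim}, pose the problem in Section~\ref{sec:statement}, and recall the algorithm in Section~\ref{sec:pushsum}. Section~\ref{sec:ergodicity} develops pathwise estimates for matrix products, and Section~\ref{sec:convergence} relates these products to the push-sum error. The improved rates are proved in Section~\ref{sec:rate}, and their optimality is examined in Section~\ref{sec:slow}. Section~\ref{sec:conclusion} records what remains open, and the Appendix contains three auxiliary lemmas.

\section{Mathematical Preliminaries}\label{sec:prelim}
Throughout, $n\geq2$, $m=\lfloor n/2\rfloor$ and $[k]=\{1,\ldots,k\}$. We write $\ones_n$ for the all-ones vector, $e_i$ for the $i$th unit vector, and $A'$ for the transpose of $A$. The entries of $h\in\real^n$, sorted, are $h_{(1)}\leq\cdots\leq h_{(n)}$, and $\osc(h)=h_{(n)}-h_{(1)}$. We call $h$ \emph{ordered} if $h_1\leq\cdots\leq h_n$. Empty products equal $1$, and $\ln0=-\infty$.

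\subsection{Graph theory}
The graph of a nonnegative $n\times n$ matrix $A$ has node set $[n]$ and an edge from $j$ to $i$ whenever $A_{ij}>0$; we then say that $j$ \emph{sends to} $i$, or that $i$ is an \emph{out-neighbor} of $j$. This edge \emph{leaves} a set $S$ if $j\in S$ and $i\notin S$, and it \emph{enters} $S$ if it leaves the complement of $S$. The matrix $A$ is \emph{irreducible} if every nonempty proper subset of $[n]$ is left by some edge.

\subsection{Sequences of random stochastic matrices}
Let $\{R(t)\}_{t\geq0}$ be random $n\times n$ matrices with entries in $\{0,1\}$ and unit diagonal, and let $\G(t)$ be the graph of $R(t)$. Define
\begin{equation}\label{eqn:W}
W_{ij}(t)=\frac{R_{ij}(t)}{\sum_{l=1}^nR_{lj}(t)},\qquad P_{ij}(t)=\Pr(R_{ij}(t)=1).
\end{equation}
We write $W(t:s)=W(t)\cdots W(s)$, with $W(s-1:s)=I_n$. This product is column-stochastic, its diagonal is positive, and each of its positive entries is at least $n^{-(t-s+1)}$. It is convenient to set $R(t)=\ones_n\ones_n'$ for $t<0$, and to use~\eqref{eqn:W} at these times as well.

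\section{Problem Statement}\label{sec:statement}
Each node $i$ holds a number $x_i(0)$ and wishes to learn $\bar x=\frac1n\sum_jx_j(0)$. At time $t$ it can transmit along its outgoing edges in $\G(t)$, and it knows how many such edges it has. Let $z_i(t)$ be its push-sum estimate, defined below. Given a class of random graph sequences, its \emph{worst-case exponent} is the supremum of the numbers $c$ such that
\[
\limsup_{t\to\infty}\frac1t\,\Ex\left[\ln|z_i(t)-\bar x|\right]\leq-c
\]
for every sequence in the class, every $x(0)$ and every $i$. Our goal is to find this exponent for the classes defined in Section~\ref{sec:rate}, together with bounds that hold at every finite time.

\section{Random Push-Sum}\label{sec:pushsum}
Node $i$ stores a value $x_i(t)$ and a weight $y_i(t)$. At each time it divides both equally among its out-neighbors, itself included, and adds up the shares it receives. In vector form,
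\begin{equation}\label{eqn:algorithm}
x(t+1)=W(t)x(t),\qquad y(t+1)=W(t)y(t),\qquad y(0)=\ones_n.
\end{equation}
The weights are positive and sum to $n$, and the estimate of node $i$ is $z_i(t)=x_i(t)/y_i(t)$. If we let $u(t)=x(t)-\bar x\,y(t)$, then
\[
u(t+1)=W(t)u(t),\qquad z_i(t)-\bar x=\frac{u_i(t)}{y_i(t)}.
\]

\section{Ergodicity}\label{sec:ergodicity}
The results of this section hold along every sample path. They describe how the entries in a row of $W(T-1:0)$ approach each other when the product is built up from the left.

\begin{definition}[Backward Sequence]
A \emph{backward sequence} with horizon $T\geq0$ is a sequence in $\real^n$ with a deterministic initial vector $h(0)$ and
\[
h(r+1)=W(T-1-r)'h(r),\qquad r\geq0.
\]
The passage from $h(r)$ to $h(r+1)$ is \emph{step} $r$. Its graph is $\G(T-1-r)$, and its probability matrix is $P(T-1-r)$.
\end{definition}

Thus $h(T)=W(T-1:0)'h(0)$, and all entries of $h(r)$ are equal for $r>T$. In each step, a node replaces its entry by the mean of the entries of its out-neighbors. Hence $h_{(1)}(r)$ is nondecreasing and $h_{(n)}(r)$ is nonincreasing in $r$. We use the notation
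\[
D(r)=\osc(h(r)),\qquad Q_k(r)=h_{(n+1-k)}(r)-h_{(k)}(r),\qquad \Delta_k(r)=D(r)-Q_k(r).
\]
Note that $\Delta_k\geq0$ and $\Delta_1=0$. Moreover, $0\leq Q_k\leq D$ for $k\leq m$, while $n-m\leq m+1$ gives $Q_{m+1}\leq0$, that is,
\begin{equation}\label{eqn:median}
\Delta_{m+1}(r)\geq D(r).
\end{equation}

\begin{lemma}\label{lemma:dilution}
Let $S\subset[n]$ have $k\geq0$ elements, and let $a\in\real$, $\delta\geq0$ and $l\geq1$. Suppose that $h_i(r)\geq a$ for all $i$, and that $h_i(r)\geq a+\delta$ for $i\notin S$. Then
\[
h_j(r+l)\geq a+\delta(k+1)^{-l}
\]
for every node $j$ that has an out-neighbor outside $S$ in at least one of the steps $r,\ldots,r+l-1$. In particular, this holds for all $j\notin S$.
\end{lemma}
\begin{proof}
If $j$ has $v\geq1$ out-neighbors outside $S$ in step $r$, they form a fraction at least $v/(v+k)\geq1/(k+1)$ of its out-neighbors. This proves the case $l=1$. Now remove from $S$ the nodes that had an out-neighbor outside $S$ in step $r$. The remaining set has at most $k$ elements and satisfies the hypothesis at time $r+1$, with $\delta/(k+1)$ in place of $\delta$. The claim follows by induction on $l$.
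\end{proof}

\begin{proposition}\label{prop:order}
Let $a\leq h_{(1)}(r)$ and $l\geq1$. Then,
\begin{enumerate}[(i)]
\item for every $k\in[n]$, we have $h_{(k)}(r+l)-a\geq k^{-l}\,(h_{(k)}(r)-a)$;
\item if $S$ is a set of $k<n$ nodes carrying the $k$ smallest entries of $h(r)$, and an edge leaves $S$ in one of the steps $r,\ldots,r+l-1$, then
\[
h_{(k)}(r+l)-a\geq(k+1)^{-l}\,(h_{(k+1)}(r)-a).
\]
\end{enumerate}
\end{proposition}
\begin{proof}
For (i), apply Lemma~\ref{lemma:dilution} to a set carrying the $k-1$ smallest entries, with $\delta=h_{(k)}(r)-a$. For (ii), apply it to $S$, with $\delta=h_{(k+1)}(r)-a$. In both cases its conclusion covers all but at most $k-1$ nodes.
\end{proof}

Since $-h(r)$ is also a backward sequence, each of these statements has a counterpart for the largest entries.

\section{Convergence of Push-Sum}\label{sec:convergence}
The following standard facts connect backward sequences with the algorithm; compare~\cite{BBTTV} and~\cite[Theorem~1]{RGLT}.

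\begin{proposition}\label{prop:error}
Consider the push-sum algorithm~\eqref{eqn:algorithm}. Along every sample path,
\begin{enumerate}[(i)]
\item $\|z(t)-\bar x\ones_n\|_\infty$ and $\|u(t)\|_1$ are nonincreasing in $t$;
\item the backward sequence with horizon $t$ and $h(0)=e_i$ satisfies $|u_i(t)|\leq\|x(0)\|_1D(t)$;
\item if $x(0)=e_n-e_1$, the same sequence satisfies $|z_i(t)-\bar x|\geq|h_n(t)-h_1(t)|/n$.
\end{enumerate}
\end{proposition}
\begin{proof}
The estimate $z_i(t+1)$ is a convex combination of the $z_j(t)$, with coefficients $W_{ij}(t)y_j(t)/y_i(t+1)$, and a column-stochastic matrix does not increase the $1$-norm. This gives (i). Since $h(t)'$ is the $i$th row of $W(t-1:0)$,
\[
u_i(t)=\sum_{j=1}^n\Bigl(h_j(t)-\frac1n\sum_{l=1}^nh_l(t)\Bigr)x_j(0).
\]
This identity gives (ii) and, as $y_i(t)\leq n$, also (iii).
\end{proof}

\section{B-Irreducible Sequences}\label{sec:rate}
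We now specify the random model. Fix an integer $B\geq1$ and $\eps\in(0,1]$. A \emph{window} is a set of times $\{qB,\ldots,(q+1)B-1\}$, where $q\geq0$ is an integer.

\begin{assumption}\label{assum:P}
The matrices $R(0),R(1),\ldots$ are independent, and every nonzero $P_{ij}(t)$ is at least $\eps$. Moreover, $\{P(t)\}$ is \emph{$B$-irreducible}: its sum over each window is irreducible.
\end{assumption}

This is the model of~\cite{RGLT}, except that the entries of a single $R(t)$ need not be independent. We also consider the following subclass, which contains all sequences that satisfy Assumption~\ref{assum:P} and have $P(t+B)=P(t)$ for $t\geq0$.

\begin{assumption}\label{assum:U}
Assumption~\ref{assum:P} holds, and $\sum_{t=s}^{s+B-1}P(t)$ is irreducible for every $s\geq0$.
\end{assumption}

For the rest of the paper, let
\begin{equation}\label{eqn:theta}
b=\begin{cases}0&\text{if $n$ is even},\\ \lfloor B/2\rfloor&\text{if $n$ is odd},\end{cases}
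\qquad\qquad
\theta=\frac{\eps^m}{(m+1)^{1+b}\,(m!)^B}.
\end{equation}
Our main result is the following.

\begin{theorem}\label{theorem:main}
Consider the push-sum algorithm~\eqref{eqn:algorithm} under Assumption~\ref{assum:P}, and let
\begin{equation}\label{eqn:c1}
c_1=\frac{\eps^m}{2B\,(m+1)^B\prod_{k=2}^m(k^B-1+\eps)}\ \geq\ \frac{\eps^m}{2B\,((m+1)!)^B}.
\end{equation}
Then, for all $t\geq0$ and $i\in[n]$,
\begin{align}
\Ex\left[\ln|z_i(t)-\bar x|\right]&\leq\ln(3\|x(0)\|_1)+\frac{nB}{\eps}\ln n-c_1t,\label{eqn:log}\\
\Ex\left[\|z(t)-\bar x\ones_n\|_\infty\right]&\leq\|x(0)\|_1\,n^{10nB/\eps}\,\ee^{-c_1t},\label{eqn:mean}
\end{align}
and $\limsup_{t\to\infty}\frac1t\ln\|z(t)-\bar x\ones_n\|_\infty\leq-c_1$ almost surely. Under Assumption~\ref{assum:U}, all three conclusions also hold with
\begin{equation}\label{eqn:c1U}
c_1=\frac{\theta}{30B}.
\end{equation}
\end{theorem}

We prepare the proof with four lemmas on an arbitrary backward sequence with horizon $T$. Let $\F_r$ be the $\sigma$-algebra generated by the graphs of steps $0,\ldots,r-1$. The vector $h(r)$ is $\F_r$-measurable, and the graphs of the remaining steps are independent of $\F_r$. Stopping times refer to this filtration.

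\begin{lemma}\label{lemma:window}
Let Assumption~\ref{assum:P} hold, and suppose that the probability matrices of steps $r,\ldots,r+B-1$ have an irreducible sum. Then, for $k\in[m]$,
\[
\Ex\left[D(r)-Q_k(r+B)\mid\F_r\right]\geq\frac{\eps}{(k+1)^B}\,\Delta_{k+1}(r)+\frac{1-\eps}{k^B}\,\Delta_k(r).
\]
\end{lemma}
\begin{proof}
Condition on $\F_r$, let $S$ carry the $k$ smallest entries of $h(r)$, and put
\[
\alpha=\frac{h_{(k+1)}(r)-h_{(1)}(r)}{(k+1)^B},\qquad\beta=\frac{h_{(k)}(r)-h_{(1)}(r)}{k^B}.
\]
In one of the $B$ steps, some edge leaving $S$ has probability at least $\eps$. By Proposition~\ref{prop:order}, the variable $h_{(k)}(r+B)-h_{(1)}(r)$ is always at least $\beta$, and it is at least $\alpha$ when that edge is present. Its conditional mean is therefore at least
\[
\beta+\eps\max\{\alpha-\beta,0\}\geq\eps\alpha+(1-\eps)\beta.
\]
Adding the same inequality for $-h$ proves the lemma.
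\end{proof}

\begin{lemma}\label{lemma:lyapunov}
Under Assumption~\ref{assum:P}, we have $\Ex[D(T)]\leq3\ee^{-c_1T}D(0)$, with $c_1$ given by~\eqref{eqn:c1}.
\end{lemma}
\begin{proof}
Define
\[
\rho_k=\prod_{j=2}^k\frac{\eps}{j^B-1+\eps},\qquad V(r)=\sum_{k=1}^m\rho_kQ_k(r).
\]
Since $\rho_1=1$ and $\rho_k\leq1/k!$, we have $D\leq V\leq2D$. Let $r$ be as in Lemma~\ref{lemma:window}. Subtracting $\Delta_k(r)$ from both sides of that lemma gives
\[
\Ex\left[Q_k(r)-Q_k(r+B)\mid\F_r\right]\geq\frac{\eps}{(k+1)^B}\,\Delta_{k+1}(r)-\frac{k^B-1+\eps}{k^B}\,\Delta_k(r).
\]
Multiply by $\rho_k$ and sum over $k\in[m]$. The right-hand side telescopes, because $\rho_k(k^B-1+\eps)=\eps\rho_{k-1}$ for $k\geq2$ and $\Delta_1=0$. Using~\eqref{eqn:median}, we obtain
\[
\Ex\left[V(r)-V(r+B)\mid\F_r\right]\geq\frac{\eps\rho_m}{(m+1)^B}\,\Delta_{m+1}(r)\geq2Bc_1D(r)\geq Bc_1V(r).
\]
Write $T=qB+r_0$ with $0\leq r_0<B$. For $r=r_0,r_0+B,\ldots,T-B$, the steps $r,\ldots,r+B-1$ correspond to a window, so the last inequality applies. Hence
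\[
\Ex[D(T)]\leq(1-Bc_1)^q\,\Ex[V(r_0)]\leq2\ee^{Bc_1}\ee^{-c_1T}D(0),
\]
and $2\ee^{Bc_1}<3$ since $Bc_1\leq1/4$.
\end{proof}

Under Assumption~\ref{assum:U}, the factor $(m+1)^B$ that this argument loses at $k=m$ can be reduced by choosing the time at which $Q_m$ is observed.

\begin{lemma}\label{lemma:stopping}
Under Assumption~\ref{assum:U}, for every $r\geq0$ there is a stopping time $\sigma$ with $r\leq\sigma\leq r+2B$ and
\[
\Ex\left[D(r)-Q_m(\sigma)\mid\F_r\right]\geq\frac{\eps}{2(m+1)^{1+b}}\,D(r).
\]
\end{lemma}
\begin{proof}
Condition on $\F_r$ and relabel the steps so that $r=0$. The case $D(0)=0$ is trivial. Otherwise, after an affine change of the entries, we may assume that $h_{(1)}(0)=0$ and $h_{(n)}(0)=1$, so that all entries remain in $[0,1]$. Put $\eta=\frac12(m+1)^{-1-b}$ and
\[
\tau=\inf\{s\geq0:\ h_{(m)}(s)\geq\eta\ \text{ or }\ 1-h_{(n+1-m)}(s)\geq\eta\},\qquad\sigma=\min\{\tau,2B\}.
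\]
The variable $1-Q_m(\sigma)$ is nonnegative, and it is at least $\eta$ if $\tau\leq2B$. It thus suffices to prove that $\Pr(\tau>2B)\leq1-\eps$.

Call $s$ \emph{high} if $h_{(m+1)}(s)\geq(m+1)\eta$, and \emph{low} if $1-h_{(n-m)}(s)\geq(m+1)\eta$. Replacing $h$ by $\ones_n-h$ exchanges these two notions and preserves $\tau$. Let $S(s)=\{i:h_i(s)<\eta\}$. If $s<\tau$ is high, then $S(s)$ has exactly $m$ elements and all other entries are at least $(m+1)\eta$. For such $s$, Lemma~\ref{lemma:dilution} shows that
\begin{equation}\label{eqn:frozen}
S(s+1)\subseteq S(s),\quad\text{and}\quad\tau=s+1\ \text{ if an edge leaves $S(s)$ in step $s$.}
\end{equation}
Call $s$ \emph{favorable} if $s<\tau$, $s$ is high, and the probability matrix of step $s$ has an edge leaving $S(s)$, or if the same conditions hold for $\ones_n-h$. This event belongs to $\F_s$. If $\kappa$ is the first favorable time, then~\eqref{eqn:frozen} and independence give
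\[
\Pr(\kappa<\infty,\ \tau>\kappa+1)\leq1-\eps.
\]
It remains to show that $\tau>2B$ implies $\kappa\leq2B-1$.

Suppose that $\tau>2B$. We first find $B$ consecutive times in $[0,2B-1]$ that are all high or all low. If $n$ is even, every $s<\tau$ is high, since
\[
h_{(m+1)}(s)=h_{(n+1-m)}(s)>1-\eta\geq\tfrac12=(m+1)\eta.
\]
If $n$ is odd, both notions concern the median $M(s)=h_{(m+1)}(s)=h_{(n-m)}(s)$. By Proposition~\ref{prop:order}(i), the times $s,\ldots,s+b$ are high if $M(s)\geq1/2$, and low if $M(s)\leq1/2$. If $b,\ldots,b+B-1$ are all high, we take these times. Otherwise some $s$ among them is not high. Then $M(s')<1/2$ for all $s'\in[s-b,s]$, so the $2b+1\geq B$ times $s-b,\ldots,s+b$ are low, and they lie in $[0,2B-1]$.

By symmetry, we may assume that the $B$ times are high. At each of them $S(s)$ has $m$ elements, so by~\eqref{eqn:frozen} it is the same set throughout. By Assumption~\ref{assum:U}, one of the corresponding $B$ probability matrices has an edge leaving this set. That time is favorable, as required.
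\end{proof}

\begin{lemma}\label{lemma:uniform}
Under Assumption~\ref{assum:U}, we have $\Ex[D(T)]\leq3\ee^{-c_1T}D(0)$, with $c_1$ given by~\eqref{eqn:c1U}.
\end{lemma}
\begin{proof}
Let $\sigma_q$ be the stopping time of Lemma~\ref{lemma:stopping} for $r=3Bq$, and note that $\sigma_{q+1}\geq\sigma_q+B$. For $k\in[m]$, define
\[
H_k=\sum_{q\geq0}\Ex\left[\Delta_k(\sigma_q+(m-k)B)\right].
\]
These sums have finitely many nonzero terms, and $H_1=0$.

Under Assumption~\ref{assum:U}, Lemma~\ref{lemma:window} applies at every $r$, and hence at every bounded stopping time. For $1\leq k<m$, we apply it at $s_q=\sigma_q+(m-k-1)B$ and drop its last term, which gives
\[
\frac{\eps}{(k+1)^B}\,\Ex[\Delta_{k+1}(s_q)]\leq\Ex[D(s_q)-D(s_q+B)]+\Ex[\Delta_k(s_q+B)].
\]
The intervals $[s_q,s_q+B)$ are disjoint and $D$ is nonincreasing, so summing over $q$ yields $\eps(k+1)^{-B}H_{k+1}\leq D(0)+H_k$. With $\gamma_k=\eps^{k-1}(k!)^{-B}$, this reads $\gamma_{k+1}H_{k+1}\leq\gamma_kD(0)+\gamma_kH_k$. Consequently,
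\begin{equation}\label{eqn:H}
\gamma_m(D(0)+H_m)\leq D(0)\sum_{k=1}^m\gamma_k\leq(\ee-1)D(0).
\end{equation}
Next, $D(3Bq)-Q_m(\sigma_q)=D(3Bq)-D(\sigma_q)+\Delta_m(\sigma_q)$, and the intervals $[3Bq,\sigma_q)$ are also disjoint. Summing Lemma~\ref{lemma:stopping} over $q$ therefore gives
\[
\frac{\eps}{2(m+1)^{1+b}}\sum_{q\geq0}\Ex[D(3Bq)]\leq D(0)+H_m.
\]
Together with~\eqref{eqn:H}, this shows that $\sum_{q\geq0}\Ex[D(3Bq)]\leq2(\ee-1)D(0)/\theta$. The terms of this sum are nonincreasing. Hence, for $N=\lfloor10/\theta\rfloor$,
\[
\Ex[D(3BN)]\leq\frac{2(\ee-1)}{\theta(N+1)}\,D(0)\leq\frac{\ee-1}{5}\,D(0)\leq\ee^{-1}D(0).
\]
This bound holds for every horizon and initial vector. Given $\F_r$ with $r\leq T$, the sequence $h(r+\cdot)$ is a backward sequence with horizon $T-r$, so we can apply the bound $\lfloor T/(3BN)\rfloor$ times in succession. We conclude that $\Ex[D(T)]\leq\ee^{1-\theta T/(30B)}D(0)$.
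\end{proof}

It remains to account for the division by the weights.

\begin{proof}[Proof of Theorem~\ref{theorem:main}]
For either choice of $c_1$ we have $Bc_1\leq\eps/4$. By Proposition~\ref{prop:error}(ii), together with Lemma~\ref{lemma:lyapunov} or Lemma~\ref{lemma:uniform},
\begin{equation}\label{eqn:u}
\Ex[|u_i(t)|]\leq3\|x(0)\|_1\ee^{-c_1t}.
\end{equation}
Since $\ln|z_i(t)-\bar x|=\ln|u_i(t)|+\ln(1/y_i(t))$, Jensen's inequality and Lemma~\ref{lemma:weights} give~\eqref{eqn:log}.

To prove~\eqref{eqn:mean}, let $L=\lceil4n/\eps\rceil$, $\ell=LB$ and $J=\lfloor t/\ell\rfloor$. Call an index $j\in\{0,\ldots,J-1\}$ \emph{good} if all entries of $W((j+1)\ell-1:j\ell)$ are positive. These events are independent. By Lemma~\ref{lemma:positive}, each fails with probability at most $\pi=n2^{n-2}\ee^{-\eps L/2}$, and
\[
\pi\ee^{c_1\ell}\leq n2^{n-2}\ee^{-\eps L/4}\leq n2^{n-2}\ee^{-n}\leq\tfrac12.
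\]
If $j$ is good, all weights at time $(j+1)\ell$ are at least $n^{1-\ell}$, and Proposition~\ref{prop:error}(i) gives
\[
\|z(t)-\bar x\ones_n\|_\infty\leq n^{\ell-1}\|u(j\ell)\|_1.
\]
We use this for the last good index. The event that $j+1,\ldots,J-1$ all fail to be good is independent of $u(j\ell)$. If no index is good, we bound the error by its initial value, which is at most $\|x(0)\|_1$. By~\eqref{eqn:u},
\begin{align*}
\Ex\left[\|z(t)-\bar x\ones_n\|_\infty\right]
&\leq\|x(0)\|_1\Bigl(\pi^J+3n^\ell\sum_{j=0}^{J-1}\pi^{J-1-j}\ee^{-c_1j\ell}\Bigr)\\
&\leq7n^\ell\|x(0)\|_1\ee^{-c_1(J-1)\ell}\leq7n^\ell\ee^{2c_1\ell}\|x(0)\|_1\ee^{-c_1t}.
\end{align*}
Now $\ell\leq5nB/\eps$ and $7\ee^{2c_1\ell}\leq7\ee^{2n+1/2}\leq n^{5n}$, which proves~\eqref{eqn:mean}.

Finally, for every $c<c_1$, Markov's inequality and~\eqref{eqn:mean} show that the probabilities $\Pr(\|z(t)-\bar x\ones_n\|_\infty>\ee^{-ct})$ are summable. The almost sure bound follows from the Borel--Cantelli lemma.
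\end{proof}

\section{Slowly Converging Sequences}\label{sec:slow}
We now show how little room there is to improve the exponents of Theorem~\ref{theorem:main}. With $\theta$ as in~\eqref{eqn:theta}, let
\begin{equation}\label{eqn:thetabar}
\bar\theta=2\theta\quad\text{if }B\geq2,\qquad\qquad\bar\theta=\eps^m/m!\quad\text{if }B=1.
\end{equation}

\begin{theorem}\label{theorem:slow}
For all $n\geq3$, $B\geq1$ and $\eps\in(0,1]$, there is a sequence satisfying Assumption~\ref{assum:U}, with mutually independent links and $B$-periodic link probabilities, such that for $x(0)=e_n-e_1$ and all $t\geq0$,
\[
\Ex\left[\ln|z_n(t)-\bar x|\right]\geq-\ln n-40-\frac{1000\,\bar\theta}{B}\,t.
\]
\end{theorem}

The sequence is defined as follows, where $k^*=n+1-k$ and congruences are modulo $B$.
\begin{itemize}
\item For $k\in[m]$, node $k$ always sends to $1,\ldots,k$. At times $t\equiv0$, it also sends to $k+1$ with probability $\eps$.
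\item For $k\in[m]$, node $k^*$ always sends to $1^*,\ldots,k^*$. At times $t\equiv b$, it also sends to $(k+1)^*$ with probability $\eps$.
\item If $n$ is odd and $B\geq2$, the middle node $m+1$ sends to $1,\ldots,m+1$ at times $t\equiv1,\ldots,b$, and to $m+1,\ldots,n$ at all other times. If $n$ is odd and $B=1$, it always sends to all nodes.
\end{itemize}
The random links are independent. In any $B$ consecutive times, each of the edges from $k$ to $k\pm1$ has positive probability at least once, so Assumption~\ref{assum:U} holds. The next two lemmas concern a backward sequence for this network, with horizon $T$ and an ordered initial vector.

\begin{lemma}\label{lemma:ordered}
The vector $h(r)$ is ordered for all $r\leq T$. For $r<T$ we have $D(r+1)\geq D(r)/2$, and $D(r+1)=D(r)$ unless $T-1-r$ is congruent to $0$ or $b$.
\end{lemma}
\begin{proof}
For an ordered vector, the mean of the first $l$ entries is nondecreasing in $l$, the mean of the last $l$ entries is nonincreasing in $l$, and the two agree at $l=n$. In one step, node $k\leq m$ takes the mean of the first $k$ or $k+1$ entries, and node $k^*$ takes the mean of the last $k$ or $k+1$ entries. The middle node, if there is one, takes the mean of the first $m+1$, the last $m+1$, or all entries. Hence the order is preserved.

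The entries $h_1$ and $h_n$ can change only at the stated times. Since $n\geq3$, we have $h_2(r)\leq h_{n-1}(r)$, and so
\[
D(r+1)\geq\frac{h_{n-1}(r)+h_n(r)}2-\frac{h_1(r)+h_2(r)}2\geq\frac{D(r)}2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lemma:escape}
Let $N$ be a positive integer with $N\bar\theta\leq1/12$. Then $\Ex[D(r)]\geq D(0)/6$ for all $r\leq\min\{NB,T\}$.
\end{lemma}
\begin{proof}
Let $s=T-r$. Consider Markov chains $X_t$ and $Y_t$ on $[n]$, with $X_s=1$ and $Y_s=n$, that move from $j$ at time $t$ to $i$ at time $t+1$ with probability $\Ex[W_{ij}(t)]$. By independence, $\Ex[h_1(r)]=\Ex[h_{X_T}(0)]$ and $\Ex[h_n(r)]=\Ex[h_{Y_T}(0)]$. As $h(r)$ is ordered,
\begin{equation}\label{eqn:gaps}
\Ex[D(r)]=\sum_{k=1}^{n-1}\bigl(h_{k+1}(0)-h_k(0)\bigr)\bigl(\Pr(X_T\leq k)-\Pr(Y_T\leq k)\bigr).
\end{equation}

Let $Z_t$ be the chain of Lemma~\ref{lemma:chain}, and say that it \emph{escapes} if $Z_t>m$ for some $t\in(s,T]$ with $t\equiv b+1$. There are at most $N$ such times, so the probability of escape is at most $N\bar\theta\leq1/12$. The chain $Z$ can increase only in moves made at times $t\equiv0$, and then by at most one. Without an escape, it is therefore in $[m]$ at all times in $[s,T]$, except that it may be at $m+1$ at times $t\equiv1,\ldots,b$. At all these states and times, $X$ and $Z$ have the same transition law. We can thus couple them so that $X_T=Z_T\leq n-m$ unless $Z$ escapes. By Lemma~\ref{lemma:chain},
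\[
\Pr(X_T=1)\geq\tfrac13-\tfrac1{12}=\tfrac14,\qquad\Pr(X_T>n-m)\leq\tfrac1{12}.
\]
The same argument applies to $n+1-Y_t$, with time shifted by $b$, because for $b>0$ the middle node sends to $m+1,\ldots,n$ at times $t\equiv b+1,\ldots,2b$. It gives
\[
\Pr(Y_T=n)\geq\tfrac14,\qquad\Pr(Y_T\leq m)\leq\tfrac1{12}.
\]
For $k\leq m$, the last factor in~\eqref{eqn:gaps} is at least $\Pr(X_T=1)-\Pr(Y_T\leq m)\geq1/6$. For $k>m$, it is at least $\Pr(Y_T=n)-\Pr(X_T>n-m)\geq1/6$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:slow}]
Take the backward sequence with horizon $t$ and $h(0)=e_n$. By Proposition~\ref{prop:error}(iii) and Lemma~\ref{lemma:ordered}, $|z_n(t)-\bar x|\geq D(t)/n$. If $\bar\theta>1/12$, Lemma~\ref{lemma:ordered} already gives
\[
\ln D(t)\geq-2\lceil t/B\rceil\ln2\geq-2-24\,\bar\theta t/B.
\]

Otherwise, let $N=\lfloor1/(12\bar\theta)\rfloor\geq1/(24\bar\theta)$, and consider integers $0\leq r_0\leq r_1\leq t$ with $r_1-r_0\leq NB$. For a stopping time $\sigma$ with values in $[r_0,r_1]$, Lemma~\ref{lemma:escape} gives $\Ex[D(r_1)\mid\F_\sigma]\geq D(\sigma)/6$. Since $0<D(r_1)\leq D(\sigma)$, it follows that
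\begin{equation}\label{eqn:drop}
\Pr\bigl(D(r_1)<D(\sigma)/12\mid\F_\sigma\bigr)\leq\tfrac{11}{12}.
\end{equation}
Let $\sigma_0=r_0$, and let $\sigma_{j+1}$ be the first time after $\sigma_j$ at which $D$ is below $D(\sigma_j)/12$. Let $K$ be the number of $j\geq1$ with $\sigma_j\leq r_1$. By~\eqref{eqn:drop}, $\Pr(K\geq j)\leq(11/12)^j$, so $\Ex[K]\leq11$. A single step at most halves $D$, and hence $D(r_1)\geq24^{-(K+1)}D(r_0)$. Therefore,
\[
\Ex\left[\ln D(r_0)-\ln D(r_1)\right]\leq12\ln24<40.
\]
Dividing $[0,t]$ into $\lceil t/(NB)\rceil$ such intervals, we obtain $\Ex[\ln D(t)]\geq-40-960\,\bar\theta t/B$.
\end{proof}

The two theorems together give the bounds announced in the introduction.

\begin{corollary}\label{cor:sharp}
Let $n\geq3$, and let $c^*$ and $c^{**}$ be the worst-case exponents under Assumptions~\ref{assum:P} and~\ref{assum:U}, respectively. Then, for every $\eps\in(0,1]$,
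\begin{enumerate}[(i)]
\item for all $B\geq1$,
\[
\frac{\eps^m}{2B\,((m+1)!)^B}\leq c^*\leq\frac{1000\,\eps^m}{B\,(m!)^B};
\]
\item for all $B\geq2$,
\[
\frac{\theta}{30B}\leq c^{**}\leq\frac{2000\,\theta}{B};
\]
\item for $B=1$,
\[
\frac{1}{4(\ee m)^\eps}\cdot\frac{\eps^m}{m!}\leq c^*=c^{**}\leq1000\,\frac{\eps^m}{m!}.
\]
\end{enumerate}
The same bounds hold if all links are required to be independent, as in~\cite{RGLT}.
\end{corollary}
\begin{proof}
Theorem~\ref{theorem:slow} gives $c^*\leq c^{**}\leq1000\,\bar\theta/B$, and $\bar\theta\leq\eps^m/(m!)^B$. The lower bounds follow from Theorem~\ref{theorem:main}. For (iii), we use $m+1\leq2m$ and $\prod_{k=1}^{m-1}(k+\eps)\leq(m-1)!\,(\ee m)^\eps$.
\end{proof}

\begin{remark}
The upper bounds also apply to the other two modes of convergence in Theorem~\ref{theorem:main}. For the mean error, this follows from Jensen's inequality. For the almost sure exponent, it follows from Fatou's lemma, because $|z_n(t)-\bar x|\leq1$ in Theorem~\ref{theorem:slow}.
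\end{remark}

Our last result shows that~\eqref{eqn:c1U} can fail under Assumption~\ref{assum:P} alone. For three nodes, $c^{**}$ is of order $\eps/(B2^{B/2})$, whereas $c^*$ has the order of the lower bound in Corollary~\ref{cor:sharp}(i).

\begin{proposition}\label{prop:three}
For $n=3$ and $B\geq2$, we have $\eps/(2B2^B)\leq c^*\leq6\eps/(B2^B)$.
\end{proposition}
\begin{proof}
Only the upper bound remains to be proved. In this proof, congruences are modulo $2B$. Besides itself, let node $2$ send to node $1$ at times $t\equiv-1,0,\ldots,B-2$, and to node $3$ at the other times. Let node $1$ send to node $2$ at times $t\equiv-1,0$, and node $3$ send to node $2$ at times $t\equiv B-1,B$, each independently with probability $\eps$. All four edges have positive probability in every window, so Assumption~\ref{assum:P} holds. As in Lemma~\ref{lemma:ordered}, a backward sequence started at $e_3$ remains ordered, and up to the horizon each step at most halves $D$.

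Consider $B$ consecutive steps corresponding to times $t\equiv B-2,\ldots,0,-1$. They leave $h_3$ unchanged. The first $B-2$ of them fix $h_1$ and halve $h_2-h_1$, after which $h_2-h_1\leq2^{2-B}D$. In the last two, $h_1$ changes with probability at most $2\eps$, and it rises by at most half of this gap in total. Since $-\ln(1-\zeta)\leq3\zeta/2$ on $[0,1/2]$, the expected decrease of $\ln D$ over the $B$ steps is at most $6\eps2^{-B}$. The other half of the period is symmetric. Thus $\Ex[\ln D(t)]\geq-6\eps2^{-B}t/B-2B\ln2$ for horizon $t$, and Proposition~\ref{prop:error}(iii) completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that the worst-case exponent of push-sum on $B$-irreducible random sequences satisfies
\[
\ln(1/c^*)=\lfloor n/2\rfloor\ln(1/\eps)+B\ln(\lfloor n/2\rfloor!)+O(B\ln n),
\]
uniformly in $n\geq3$, $B$ and $\eps$. When $B\geq2$ and irreducibility holds on all intervals of length $B$, we have determined the exponent up to an absolute constant. Two gaps remain. Under Assumption~\ref{assum:P} alone, our bounds differ by a factor of order at most $(m+1)^B$, and Proposition~\ref{prop:three} shows that the alignment of the windows affects the answer. For $B=1$, they differ by a factor of order $m^\eps$. We also do not claim that the time-independent terms in~\eqref{eqn:log} and~\eqref{eqn:mean} are optimal. Natural next steps are to treat links that are dependent over time, and to carry the new rates over to distributed optimization.

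\section{Appendix}

The first lemma refines~\cite[Lemma~4]{RGLT} by requiring a single link in a window instead of a strongly connected graph.

\begin{lemmaappendix}\label{lemma:weights}
Under Assumption~\ref{assum:P}, $\Ex[\ln(1/y_i(t))]\leq(nB/\eps)\ln n$ for all $i\in[n]$ and $t\geq0$.
\end{lemmaappendix}
\begin{proof}
Let $q=\lfloor t/B\rfloor$ and, for $0\leq s\leq q$, let
\[
S_s=\{j:[W(t-1:(q-s)B)]_{ij}>0\}.
\]
These sets contain $i$ and are nondecreasing in $s$. If $s<q$ and $S_s\neq[n]$, some edge entering $S_s$ has probability at least $\eps$ at a time in the window that ends at $(q-s)B-1$. That window is independent of $S_0,\ldots,S_s$, and the presence of the edge makes $S_{s+1}$ strictly larger than $S_s$.

Let $N$ be the least $s$ with $S_s=[n]$, or $N=q$ if there is none. At most $n-1$ enlargements are needed, so $\Ex[N]\leq(n-1)/\eps$. With $t_0=(q-N)B$, we have
\[
y_i(t)\geq n^{-(t-t_0)}\sum_{j\in S_N}y_j(t_0)\geq n^{-(N+1)B},
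\]
because either $S_N=[n]$ or $t_0=0$. The claim follows from $\Ex[N]+1\leq n/\eps$.
\end{proof}

\begin{lemmaappendix}\label{lemma:positive}
Under Assumption~\ref{assum:P}, the product of the matrices $W(t)$ over $L$ consecutive windows has a zero entry with probability at most $n2^{n-2}\ee^{-\eps L/2}$.
\end{lemmaappendix}
\begin{proof}
Fix a column, and let $N_s$ be the size of its support after $s$ windows, so that $N_0=1$. The support never shrinks, and it grows whenever an edge leaves it. If $N_s<n$, this happens in the next window with conditional probability at least $\eps$. Hence
\[
\Ex\left[2^{-N_{s+1}};\,N_{s+1}<n\right]\leq(1-\eps/2)\,\Ex\left[2^{-N_s};\,N_s<n\right],
\]
which gives $\Pr(N_L<n)\leq2^{n-2}(1-\eps/2)^L$. A union bound over the columns finishes the proof.
\end{proof}

The last lemma uses the classical fact that binomial coefficients diagonalize Ces\`aro averaging.

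\begin{lemmaappendix}\label{lemma:chain}
Let $\{Z_t\}_{t\geq s}$ be the Markov chain on the positive integers with $Z_s=1$ in which $Z_{t+1}$ is uniform on $[Z_t]$, except that for $t\equiv0\pmod B$ the set $[Z_t]$ is replaced by $[Z_t+1]$ with probability $\eps$. Then, with $\bar\theta$ as in~\eqref{eqn:thetabar},
\begin{enumerate}[(i)]
\item $\Pr(Z_t=1)\geq1/3$ for all $t\geq s$;
\item $\Pr(Z_t>m)\leq\bar\theta$ for all $t\geq s$ with $t\equiv b+1\pmod B$.
\end{enumerate}
\end{lemmaappendix}
\begin{proof}
Let $\mu_j(t)=\Ex\bigl[\binom{Z_t-1}{j-1}\bigr]$, so that $\mu_1(t)=1$. The identity
\[
\frac1k\sum_{i=1}^k\binom{i-1}{j-1}=\frac1j\binom{k-1}{j-1}
\]
and Pascal's rule give, for $j\geq2$,
\begin{equation}\label{eqn:moments}
\mu_j(t+1)=\begin{cases}(\mu_j(t)+\eps\mu_{j-1}(t))/j&\text{if }t\equiv0,\\ \mu_j(t)/j&\text{otherwise.}\end{cases}
\end{equation}
In particular, $\mu_2(t)\leq1$ by induction, that is, $\Ex[Z_t]\leq2$. Jensen's inequality then yields $\Pr(Z_{t+1}=1)\geq\Ex[1/(Z_t+1)]\geq1/3$, which proves (i).

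For (ii), let $\nu_j=\eps^{j-1}/\prod_{i=2}^j(i^B-1)$, so that $\nu_j+\eps\nu_{j-1}=j^B\nu_j$ for $j\geq2$. The chain equals $1$ up to and including the first time congruent to $0$. For $t_0\equiv0$, equation~\eqref{eqn:moments} gives $\mu_j(t_0+B)=j^{-B}(\mu_j(t_0)+\eps\mu_{j-1}(t_0))$. By induction, $\mu_j(t_0)\leq\nu_j$ for all $j$ and all such $t_0\geq s$.

Now let $t\equiv b+1$ and $t_0=t-b-1$, and note that $b+1\leq B$. If $t_0<s$, then $Z_t=1$. Otherwise,
\[
\Pr(Z_t>m)\leq\mu_{m+1}(t)\leq\frac{\nu_{m+1}+\eps\nu_m}{(m+1)^{1+b}}=\frac{(m+1)^B\nu_{m+1}}{(m+1)^{1+b}}=\theta\prod_{i=2}^{m+1}\frac1{1-i^{-B}}.
\]
The last product equals $m+1$ for $B=1$, and it is at most $\prod_{i\geq2}(1-i^{-2})^{-1}=2$ for $B\geq2$. In both cases the right-hand side is at most $\bar\theta$.
\end{proof}

\end{document}
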